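# A Short Analysis of an Ellipsoidal Trust Region Method for Derivative-Free Optimization with Unrelaxable Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Hallock and Billups proposed a trust-region method that builds quadratic interpolation models on feasible ellipsoids. Their main theorem states that, for uniformly well-conditioned ellipsoids near the iterates, the error in the model gradient is of the order of the trust-region radius. We give a short, self-contained proof that needs only bounded radii and a Lipschitz gradient near the iterates, and that also bounds the model Hessians. We then show directly that the criticality measure tends to zero, provided that the objective is bounded below and the threshold for keeping the radius is less than one. The required ellipsoids exist whenever the feasible region has an interior point.

## 1 Introduction

In derivative-free optimization, an algorithm sees the values of the objective but not its gradient. A constraint is *unrelaxable* if even these values are unavailable where it is violated. This paper concerns the problem

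$$\min_{x\in\mathcal F} f(x),\qquad \mathcal F=\{x\in\mathbb R^n \mid Ax\le b\},$$

where $A$ is an $m\times n$ matrix with rows of unit length and $f$ may be evaluated only on $\mathcal F$.

Hallock and Billups [1] place an ellipsoid inside the feasible part of the trust region, choose sample points by threshold pivoting, and interpolate $f$ by a quadratic $m_k$. Their main result [1, Theorem 6.3] is that, for *suitable* ellipsoids (Definition 4.1 below) and under smoothness assumptions on $f$,

$$m_k(x^{(k)})=f(x^{(k)}),\qquad \|\nabla m_k(x^{(k)})-\nabla f(x^{(k)})\|\le\kappa_g\Delta_k, \tag{1}$$

where $x^{(k)}$ is the iterate, $\Delta_k$ is the radius, and $\kappa_g$ does not depend on $k$. They obtain convergence by combining (1) with a bound on the model Hessians and a theorem of Conejo et al. [2].

We prove (1) and the Hessian bound in Theorem 5.1, under weaker smoothness assumptions. Theorem 5.3 proves convergence for objectives bounded below. It requires the threshold $\gamma_{\rm suff}$ of Algorithm 2 to be less than one, and Section 5.3 shows that this cannot be avoided. Section 6 verifies that suitable ellipsoids exist when $\mathcal F$ has an interior point.

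Three observations keep the proofs short.

- The product of the pivots is the determinant of the interpolation matrix. This bounds the inverse of that matrix without Lagrange polynomials, poisedness constants or growth factors.
- In the coordinates of the ellipsoid, the model minus the linear Taylor polynomial of $f$ has small coefficients. The gradient and Hessian bounds both follow from this one estimate.
- On successful iterations, the decrease of $f$ controls the decrease of the *squared* criticality measure. One telescoping sum then gives the full limit, with no preliminary $\liminf$ result and no subsequence argument.

No result from the optimization or interpolation literature is used as a black box. The price is a constant $\kappa_g$ that is explicit but grows rapidly with $n$.

## 2 Notation

The norm $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\kappa(S)=\|S\|\|S^{-1}\|$. The $i$-th row of $A$ is $A_i$. We write $f_k=f(x^{(k)})$ and

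$$\mathcal P^{(k)}=\{x\in\mathcal F \mid \|x-x^{(k)}\|_\infty\le\Delta_k\}$$

for the feasible part of the trust region. The linear Taylor polynomial at the iterate is

$$\ell_k(y)=f_k+\nabla f(x^{(k)})^T(y-x^{(k)}).$$

## 3 Background

### 3.1 Literature Review

**Interpolation error.** The pivoting algorithm below, and the constant $1/4$ in Lemma 3.1, come from Conn, Scheinberg and Vicente [3, Chapter 6]. The proof in [1] bounds the inverse interpolation matrix by a growth factor taken from an exercise in [3]. It then derives second-order error bounds on a ball and transfers them to the ellipsoid.

Subtracting a Taylor polynomial before estimating is a standard device [3, 4, 5]. Mapping to a reference domain is also standard, going back at least to finite element theory [6]. First-order bounds for quadratic interpolation on a ball are collected in [4, Theorem 2.5], where control of the geometry is a hypothesis; see [7] for related models. Determinants and singular values have been used to study poisedness, for example in [8]. Here the determinant takes us directly from the pivot test to the error bound.

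**Feasible sampling.** The closest alternative theory is that of Hough and Roberts [9] and Roberts [5], which covers general convex sets. It measures the gradient error along feasible directions and assumes poisedness over the feasible part of a ball about the iterate. The ellipsoids of [1] may be arbitrarily small relative to $\Delta_k$, so that theory does not apply to them directly.

**Convergence.** The usual analysis starts from a Cauchy decrease condition, proves that the lower limit of the criticality measure is zero, and upgrades this to a limit by a second argument [2, 9, 10]. Recent treatments retain these stages [11]. The estimates in Lemma 5.2 are of the classical kind, but Theorem 5.3 merges the two stages. Its idea of differencing a power of the quantity that should vanish is familiar from Barbălat-type lemmas in control theory [12].

### 3.2 Interpolation-Based Models

Let $p+1=(n+1)(n+2)/2$, and let $\phi_0,\dots,\phi_p$ be the monomials

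$$1,\quad z_1,\dots,z_n,\quad z_1^2/2,\dots,z_n^2/2,\quad z_1z_2,\dots,z_{n-1}z_n .$$

For points $z^{(0)},\dots,z^{(p)}$, define the matrix $M$ by $M_{ij}=\phi_j(z^{(i)})$. A quadratic $q=\sum_j a_j\phi_j$ takes the values $Ma$ at these points. The coefficients $a_1,\dots,a_p$ are the entries of $\nabla q(0)$ and of the upper triangle of $\nabla^2q$. Hence

$$\|\nabla q(0)\|\le\|a\|,\qquad \|\nabla^2q\|\le\sqrt2\,\|a\|. \tag{2}$$

### 3.3 Model Improvement Algorithm

The following is [1, Algorithm 1], with the input radius $2$ used in [1, Algorithm 3].

**Algorithm 1: Model Improvement**

- **Step 0 (Initialization).** Take $\xi\in(0,1/4]$ and points $z^{(0)},\dots,z^{(p)}$ of norm at most $2$, with repetitions allowed. Set $u_j=\phi_j$ for all $j$. Perform Steps 1–3 for $i=0,\dots,p$.
- **Step 1 (Pivot).** If $i\ge1$, swap into position $i$ a point that maximizes $|u_i|$ among $z^{(i)},\dots,z^{(p)}$.
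- **Step 2 (Threshold).** If $|u_i(z^{(i)})|<\xi$, replace $z^{(i)}$ by a maximizer of $|u_i|$ on the unit ball.
- **Step 3 (Elimination).** For $j>i$, set $u_j\leftarrow u_j-\dfrac{u_j(z^{(i)})}{u_i(z^{(i)})}\,u_i$.

**Lemma 3.1** *Algorithm 1 keeps $z^{(0)}$, and every pivot used in Step 3 satisfies $|u_i(z^{(i)})|\ge\xi$. The matrix $M$ of the final points is invertible, and*

$$\|M^{-1}\|\le\kappa_M:=\big(2(p+1)/\xi\big)^p .$$

**Proof:** At all times, $u_i$ equals $\phi_i$ plus a combination of earlier monomials. In particular $u_0=1$, so $z^{(0)}$ is kept. For $i\ge1$, let $\mu$ be the maximum of $|u_i|$ on the unit ball. For every unit vector $v$,

$$2\nabla u_i(0)^Tv=u_i(v)-u_i(-v),\qquad v^T\nabla^2u_i\,v=u_i(v)+u_i(-v)-2u_i(0).$$

Thus $\nabla u_i(0)$ and the symmetric matrix $\nabla^2u_i$ have norm at most $4\mu$. One of their entries is the coefficient $1$ of $\phi_i$, so $\mu\ge1/4\ge\xi$. This proves the pivot bound.

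On termination, $u_j(z^{(i)})=0$ for $j>i$, so the matrix $\big(u_j(z^{(i)})\big)$ is triangular with the pivots on its diagonal. It is obtained from $M$ by adding to each column multiples of earlier columns. Therefore $|\det M|\ge\xi^p$.

All points have norm at most $2$, so all entries of $M$ lie in $[-2,2]$ and $\|M\|\le2(p+1)$. Since $|\det M|$ is the product of the singular values, $\|M^{-1}\|\le\|M\|^p/|\det M|\le\kappa_M$. □

### 3.4 Criticality Measure

Let $\operatorname{Proj}$ denote the Euclidean projection onto $\mathcal F$. The true and model criticality measures are

$$\chi_k=\big\|x^{(k)}-\operatorname{Proj}\big(x^{(k)}-\nabla f(x^{(k)})\big)\big\|,\qquad \chi_k^m=\big\|x^{(k)}-\operatorname{Proj}\big(x^{(k)}-\nabla m_k(x^{(k)})\big)\big\|.$$

The first vanishes exactly when $x^{(k)}$ is first-order stationary. We use two elementary facts: $\operatorname{Proj}$ is nonexpansive, and

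$$(y-\operatorname{Proj}y)^T(x-\operatorname{Proj}y)\le0\qquad\text{for all }x\in\mathcal F,\ y\in\mathbb R^n. \tag{3}$$

## 4 Algorithm Template

**Definition 4.1** *Ellipsoids $E^{(k)}=\{c^{(k)}+S_kz \mid \|z\|\le1\}$, with $S_k$ invertible, are* suitable *if there is a constant $K$ such that, for all $k$,*

1. $E^{(k)}\subseteq\mathcal P^{(k)}$,
2. $\|S_k^{-1}(x^{(k)}-c^{(k)})\|\le\sqrt2$,
3. $\kappa(S_k)\le K$.

This restates [1, Definition 5.1]. The ellipsoid there is $(x-c)^TQ(x-c)\le\delta^2/2$ with eigendecomposition $Q=VD^2V^T$. It corresponds to $S=(\delta/\sqrt2)VD^{-1}$, for which $\kappa(S)^2=\kappa(Q)$.

**Model construction** [1, Algorithm 3]. Work in the coordinates $z=S_k^{-1}(y-c^{(k)})$. Take a list of $p+1$ feasible points with $\|z\|\le2$, beginning with $x^{(k)}$; copies of $x^{(k)}$ may be used to fill it. Apply Algorithm 1 with a fixed $\xi$, and let $m_k$ be the quadratic that interpolates $f$ at the resulting points $y^{(i)}=c^{(k)}+S_kz^{(i)}$.

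By Lemma 3.1, $m_k$ is well defined and $y^{(0)}=x^{(k)}$. New points lie in $E^{(k)}$, so every $y^{(i)}$ is feasible.

**Algorithm 2: Feasible Trust Region Method**

- **Step 0 (Initialization).** Choose $0<\omega_{\rm dec}<1\le\omega_{\rm inc}$, $0<\gamma_{\min}<\gamma_{\rm suff}<1$, $\alpha>0$, $x^{(0)}\in\mathcal F$ and $0<\Delta_0\le\Delta_{\max}$. Perform Steps 1–4 for $k=0,1,\dots$
- **Step 1 (Model).** Choose $E^{(k)}$ and construct $m_k$.
- **Step 2 (Criticality).** If $\Delta_k>\alpha\chi_k^m$, set $x^{(k+1)}=x^{(k)}$ and $\Delta_{k+1}=\omega_{\rm dec}\Delta_k$, and end the iteration.
- **Step 3 (Subproblem).** Let $x^+$ minimize $m_k$ over $\mathcal P^{(k)}$, and set
$$r_k=m_k(x^{(k)})-m_k(x^+),\qquad \rho_k=\big(f_k-f(x^+)\big)/r_k .$$
- **Step 4 (Update).** Set $x^{(k+1)}=x^+$ if $\rho_k\ge\gamma_{\min}$, and $x^{(k+1)}=x^{(k)}$ otherwise. Set
$$\Delta_{k+1}=\begin{cases}\omega_{\rm dec}\Delta_k&\text{if }\rho_k<\gamma_{\rm suff},\\ \min\{\omega_{\rm inc}\Delta_k,\Delta_{\max}\}&\text{if }\rho_k\ge\gamma_{\rm suff}\text{ and }\|x^+-x^{(k)}\|_\infty=\Delta_k,\\ \Delta_k&\text{otherwise.}\end{cases}$$

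This is [1, Algorithm 2] with zero stopping tolerances and the search region chosen in [1, Section 10.16]. We have placed the cap $\Delta_{\max}$ on the expanding branch, because the analysis in [1] assumes $\Delta_k\le\Delta_{\max}$. The listing in [1] also admits $\gamma_{\rm suff}=1$, which is discussed in Section 5.3.

## 5 Convergence Analysis

**Assumption 5.1** *The function $f$ is continuously differentiable on an open set containing $\mathcal F$. There is $L>0$ such that*

$$\|\nabla f(y)-\nabla f(x^{(k)})\|\le L\|y-x^{(k)}\|$$

*for all $k$ and all $y\in\mathcal F$ within distance $4\sqrt n\,\Delta_{\max}$ of $x^{(k)}$.*

**Assumption 5.2** *The function $f$ is bounded below on $\mathcal F$.*

Assumption 5.1 holds if $\nabla f$ is Lipschitz on $\mathcal F$. It also follows from the hypotheses of [1, Theorem 6.3], under which $\nabla^2f$ is Lipschitz with constant $L_{\nabla^2}$ and $\|\nabla^2f(x^{(k)})\|\le\beta$. In that case, take $L=\beta+4\sqrt n\,\Delta_{\max}L_{\nabla^2}$.

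For $y$ as in Assumption 5.1, the segment from $x^{(k)}$ to $y$ is feasible, and integration along it gives

$$|f(y)-\ell_k(y)|\le\tfrac L2\|y-x^{(k)}\|^2. \tag{4}$$

### 5.1 Accuracy and Bounded Hessians

The first theorem contains [1, Theorem 6.3]. It does not depend on how the iterates are generated.

**Theorem 5.1** *Let $x^{(k)}\in\mathcal F$ and $0<\Delta_k\le\Delta_{\max}$. Suppose that Assumption 5.1 holds, that the ellipsoids are suitable, and that $m_k$ is constructed as in Section 4. Then, for all $k$,*

$$m_k(x^{(k)})=f_k,\qquad\|\nabla m_k(x^{(k)})-\nabla f(x^{(k)})\|\le\kappa_g\Delta_k,\qquad\|\nabla^2m_k\|\le\kappa_h,$$

*where $\kappa_g=3\sqrt n\,K\kappa_0$, $\kappa_h=\sqrt2\,K^2\kappa_0$ and $\kappa_0=8\sqrt{p+1}\,\kappa_ML$.*

**Proof:** The first claim holds because $y^{(0)}=x^{(k)}$. Let $\sigma=\|S_k\|$. Then $\|S_k^{-1}\|\le K/\sigma$. Also $\sigma\le\sqrt n\,\Delta_k$, because $E^{(k)}$ lies in a cube of side $2\Delta_k$.

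Let $a$ be the coefficient vector of the quadratic

$$q(z)=(m_k-\ell_k)(c^{(k)}+S_kz).$$

The sample points are feasible and lie within $4\sigma$ of $x^{(k)}$. By (4),

$$|q(z^{(i)})|=|f(y^{(i)})-\ell_k(y^{(i)})|\le8L\sigma^2.$$

These values are the entries of $Ma$, so Lemma 3.1 gives $\|a\|\le\kappa_0\sigma^2$. By (2) and $\|z^{(0)}\|\le\sqrt2$,

$$\|\nabla q(z^{(0)})\|\le3\kappa_0\sigma^2,\qquad\|\nabla^2q\|\le\sqrt2\,\kappa_0\sigma^2 .$$

Finally, the chain rule gives

$$\nabla m_k(x^{(k)})-\nabla f(x^{(k)})=S_k^{-T}\nabla q(z^{(0)}),\qquad\nabla^2m_k=S_k^{-T}\,\nabla^2q\;S_k^{-1}.$$

The norms of these are at most $3K\kappa_0\sigma\le\kappa_g\Delta_k$ and $\sqrt2K^2\kappa_0=\kappa_h$, respectively. □

**Note.** If $\nabla^2f$ is Lipschitz, replace $\ell_k$ by the quadratic Taylor polynomial. Then $|q(z^{(i)})|\le L_{\nabla^2}(4\sigma)^3/6$. The same lines show that the gradient and Hessian errors at $x^{(k)}$ are $O(\Delta_k^2)$ and $O(\Delta_k)$.

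### 5.2 Convergence of the Criticality Measure

Call an iteration *successful* if it reaches Step 3 and has $\rho_k\ge\gamma_{\rm suff}$. In that case $\Delta_k\le\Delta_{k+1}\le\omega_{\rm inc}\Delta_k$. Every other iteration has $\Delta_{k+1}=\omega_{\rm dec}\Delta_k$ and is called *contracting*.

**Lemma 5.2** *Suppose that Assumption 5.1 holds and that Algorithm 2 uses suitable ellipsoids. Then $f_k$ is nonincreasing, and there is a constant $C$ such that*

$$\chi_k\le C\Delta_k\qquad\text{on contracting iterations,} \tag{5}$$

$$(\chi_k+\Delta_k)\Delta_k\le C(f_k-f_{k+1})\qquad\text{on successful iterations.} \tag{6}$$

**Proof:** Write $x=x^{(k)}$, $\Delta=\Delta_k$, $g=\nabla m_k(x)$ and $t=\chi_k^m$. By Theorem 5.1 and nonexpansiveness,

$$\chi_k\le t+\kappa_g\Delta. \tag{7}$$

If the iteration ends in Step 2, then $t<\Delta/\alpha$, and (5) follows. Assume from now on that $\Delta\le\alpha t$.

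Let $d=\operatorname{Proj}(x-g)-x$. Then $\|d\|=t$, and (3) gives $g^Td\le-t^2$. Put $\theta=1/\max\{1,\alpha,\alpha\kappa_h\}$ and $\tau=\theta\Delta/t$, so that $\tau\le1$, $\tau\kappa_h\le1$ and $\tau t\le\Delta$. Then $x+\tau d\in\mathcal P^{(k)}$, and

$$r_k\ge m_k(x)-m_k(x+\tau d)\ge\tau t^2-\tfrac12\kappa_h\tau^2t^2\ge\tfrac12\theta t\Delta>0. \tag{8}$$

In particular, $\rho_k$ is well defined and accepted steps decrease $f$.

Since $\|x^+-x\|\le\sqrt n\,\Delta$, inequality (4) and Theorem 5.1 give

$$(1-\rho_k)r_k=(f-\ell_k)(x^+)-(m_k-\ell_k)(x^+)\le\kappa_f\Delta^2,$$

where $\kappa_f=nL/2+\sqrt n\,\kappa_g+n\kappa_h/2$.

If $\rho_k<\gamma_{\rm suff}$, this and (8) give $(1-\gamma_{\rm suff})\theta t\le2\kappa_f\Delta$, and (5) follows from (7).

If $\rho_k\ge\gamma_{\rm suff}$, then $f_k-f_{k+1}\ge\frac12\gamma_{\rm suff}\theta t\Delta$ by (8), while $\chi_k+\Delta\le(1+\alpha\kappa_g+\alpha)t$ by (7). This gives (6). □

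**Theorem 5.3** *Suppose that Assumptions 5.1 and 5.2 hold and that Algorithm 2, with $\gamma_{\rm suff}<1$, uses suitable ellipsoids. Then $\Delta_k\to0$ and $\chi_k\to0$.*

**Proof:** The sequence $f_k$ is nonincreasing and bounded below, so it converges. By (6), every iteration satisfies

$$\Delta_{k+1}\le\omega_{\rm dec}\Delta_k+\omega_{\rm inc}\sqrt{C(f_k-f_{k+1})}.$$

The radii are bounded and $\omega_{\rm dec}<1$, so taking upper limits gives $\Delta_k\to0$. Hence infinitely many iterations are contracting.

Nonexpansiveness and Assumption 5.1 give $\chi_k-\chi_{k+1}\le(2+L)\sqrt n\,\Delta_k$. On a successful iteration, (6) therefore yields

$$\chi_k^2-\chi_{k+1}^2\le2\chi_k(\chi_k-\chi_{k+1})\le C'(f_k-f_{k+1}),\qquad C'=2(2+L)\sqrt n\,C .$$

Given any $k$, let $j\ge k$ be the first contracting iteration from $k$ onward. Sum the last inequality over iterations $k,\dots,j-1$ and apply (5) at iteration $j$:

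$$\chi_k^2\le C^2\Delta_j^2+C'(f_k-f_j).$$

Both terms tend to zero as $k\to\infty$. □

By continuity, every accumulation point of the iterates is stationary. Since $|\chi_k^m-\chi_k|\le\kappa_g\Delta_k$, the stopping test of [1], which asks that $\chi_k^m$ and $\Delta_k$ fall below given positive tolerances, is met after finitely many iterations.

### 5.3 The Threshold $\gamma_{\rm suff}$

Theorem 5.3 is false for $\gamma_{\rm suff}=1$, even under all the assumptions of [1]. Take $\mathcal F=[0,1]$, $f(x)=x^3-10x$, $x^{(0)}=0$, $\Delta_0=1/4$ and $\omega_{\rm dec}=1/2$. Use the suitable intervals $E^{(k)}=[x^{(k)},x^{(k)}+\Delta_k/2]$, and start Algorithm 1 from three copies of the iterate.

Suppose that $x^{(k)}+2\Delta_k\le1/2$, as holds for $k=0$. The three sample points lie in $E^{(k)}$, and

$$f(x)-m_k(x)=\prod_{i=0}^2(x-y^{(i)}).$$

Hence $m_k'\le-7+3<0$ on $[0,1]$. If Step 3 is reached, then $x^+=x^{(k)}+\Delta_k$ lies to the right of all sample points, so $f(x^+)>m_k(x^+)$ and $\rho_k<1$.

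In every case the radius is halved, and $x^{(k+1)}+2\Delta_{k+1}\le1/2$. Thus $\chi_k=1-x^{(k)}\ge1/2$ for all $k$.

## 6 Ellipsoidal Trust Region Approach

It remains to supply suitable ellipsoids. The construction is that of [1, Section 7.1]. Parametrizing it by the unit ball removes the need for rotations and auxiliary cones in the verification.

### 6.1 Construction

Suppose that $A\bar x<b$ for some $\bar x$. For each set $\mathcal A$ that occurs as the active set of some $x\in\mathcal F$, fix a unit vector $v$ and a number $\pi\in(0,1]$ with

$$A_iv\le-\pi\qquad\text{for all }i\in\mathcal A.$$

If $\mathcal A$ is empty, any choice will do. Otherwise the direction of $\bar x-x$ shows that such a pair exists.

At iteration $k$, take the pair $(v,\pi)$ belonging to the active set $\mathcal A$ of $x^{(k)}$. Choose $\delta>0$ such that $(1+1/\sqrt2)\delta$ is at most $\Delta_k$ and at most every slack $b_i-A_ix^{(k)}$ with $i\notin\mathcal A$. Set

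$$c^{(k)}=x^{(k)}+\delta v,\qquad S_k=\frac{\delta}{\sqrt2}\big(vv^T+\pi(I-vv^T)\big). \tag{9}$$

### 6.2 Suitability

**Lemma 6.1** *If $A\bar x<b$ for some $\bar x$, then the ellipsoids (9) are suitable.*

**Proof:** Let $y=c^{(k)}+S_k(\lambda v+w)$, where $w\perp v$ and $\lambda^2+\|w\|^2\le1$. Then

$$\|y-x^{(k)}\|\le\delta+\|S_k\|=(1+1/\sqrt2)\delta,$$

so $y$ satisfies the trust-region constraint and the inactive constraints. For $i\in\mathcal A$,

$$A_iy-b_i=\delta\Big(1+\frac{\lambda}{\sqrt2}\Big)A_iv+\frac{\delta\pi}{\sqrt2}A_iw\le-\delta\pi\Big(1-\frac{\|w\|-\lambda}{\sqrt2}\Big)\le0,$$

because $\|w\|-\lambda\le\sqrt2$. Thus $E^{(k)}\subseteq\mathcal P^{(k)}$.

Next, $S_k^{-1}(x^{(k)}-c^{(k)})=-\sqrt2\,v$ has norm $\sqrt2$. Finally, $\kappa(S_k)\le1/\pi$, and $\pi$ takes only finitely many values. □
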